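# Finite-time Newton seeking control: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Summary.** The main theorem of Guay and Benosman (arXiv:2012.09795, Theorem 2) asserts that their Newton seeking controller is semi-globally practically finite-time stable for every small dither amplitude. That theorem is false as stated, so it cannot be proved at full strength. For the cost $1+x^2/2$ and all small amplitudes, the solutions that start at the optimum escape to infinity in finite time. A second example shows that faster dithers do not cure the problem. The intended conclusion does hold, for a large gain, a fast dither and a positive definite initial Hessian estimate, if the demodulated signals are averaged over one period before they enter the nonlinearity. The proof uses one Lyapunov function and no averaging theorem. It gives an arbitrarily small residual error and a settling time independent of the size of the initial error.

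**Keywords:** extremum seeking, Newton's method, finite-time stability, finite escape time

## 1 Introduction

Gradient and Newton flows can be rescaled by fractional powers so that they reach a minimizer in finite time [1–3]. Such flows need derivatives of the cost. When only its values are measured, extremum seeking control recovers the derivatives from the response to a periodic dither [4,5]. Newton versions were developed in [6], where a Riccati equation inverts the Hessian, and in [7], where a flow going back to Gavurin [8] avoids the inversion.

Two designs that combine these ideas are closest to this paper. Poveda and Krstić [9,10] filter the derivative estimates and pass them to a fixed-time Newton flow. They obtain a local result from nonsmooth averaging and singular perturbation theorems. Guay and Benosman [11] apply the fractional powers directly to the unfiltered signals and claim a semi-global result. Their argument uses three Lyapunov lemmas, finite-time input-to-state stability [12], the Krasnosel'skii–Krein theorem and a two-time-scale theorem.

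We show that the claim in [11] is false; we know of no earlier correction. We then prove its conclusion for the same three differential equations, with the two demodulated signals replaced by their moving averages. The only outside result used is Peano's theorem on existence and continuation of solutions.

Two observations make the proof short. First, the Hessian estimate only has to stay positive definite for the Lyapunov function to decrease, so no cascade argument is needed. Second, the moving averages are close to the true derivatives at every instant, so no comparison with averaged trajectories is needed.

The ingredients have precedents. The target flow and the variable $z=Hv+g$ come from [11], and filtering ahead of the nonlinearity from [9,10]. Moving averages are used in extremum seeking as filters in [13] and as an analytical device in [14]. Our Lyapunov function is of the composite type of [15], which was extended to fixed-time stability in [16]. The settling-time estimate is that of Polyakov [17].

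Section 2 fixes notation and Section 3 states the problem. Section 4 proves the corrected theorem, Section 5 gives the counterexamples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Finite-time stability

Following [11,12], we use *generalized $\mathcal{KL}$ functions with finite settling time*. Such a function $\beta(r,t)\ge0$ is continuous and vanishes at $r=0$. It is nondecreasing in $r$, strictly so where it is positive. It vanishes for $t\ge\bar T(r)$, where $\bar T$ is continuous and $\bar T(0)=0$.

Practical finite-time stability [11, Definition 5] requires such a $\beta$ and a constant $\zeta>0$ for which the error $X$ satisfies
$$\|X(t)\|\le\beta(\|X(0)\|,t)+\zeta \tag{1}$$
along every solution from the given initial set. Solutions need not be unique. Vector norms are Euclidean and matrix norms are induced.

### 2.2 The feedback nonlinearity

Fix $c_1,c_2>0$, $0<\alpha_1<1$ and $\alpha_2<0$, and put $q=1-\alpha_2>1$. The map written $\gamma(w)w$ in [11] is
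$$\sigma(w)=\big(c_1\|w\|^{-\alpha_1}+c_2\|w\|^{-\alpha_2}\big)w,\qquad\sigma(0)=0 .$$
It is continuous, with $\|\sigma(w)\|=\varphi(\|w\|)$ and $w^\top\sigma(w)=\psi(\|w\|)$, where
$$\varphi(r)=c_1r^{1-\alpha_1}+c_2r^q,\qquad\psi(r)=r\varphi(r).$$
Both $\varphi$ and $\psi$ are increasing. With $c_0=\min\{c_1,c_2\}$,
$$\varphi(r)\ge c_0r,\qquad\varphi(mr)\le m^q\varphi(r)\quad(m\ge1). \tag{2}$$

## 3 Problem formulation

The plant is $\dot x=u$ with $x\in\mathbb R^p$. The cost $h$ is unknown, but its values can be measured.

**Assumption 1.** $h(x)=h(x^*)+\frac12(x-x^*)^\top H^*(x-x^*)$, where $H^*$ is symmetric and positive definite.

This is the constant-Hessian assumption of [11], imposed on $\mathbb R^p$. Remark 1 treats bounded domains.

The controller has two further states: a direction $v\in\mathbb R^p$ and a symmetric Hessian estimate $H$. The upper triangular entries of $H$ form the vector $\xi=\operatorname{vec}(H)$, and
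$$\|H\|/\sqrt2\le\|\operatorname{vec}(H)\|\le\sqrt p\,\|H\|.$$
We write
$$g=\nabla h(x),\qquad\tilde\xi=\xi-\operatorname{vec}(H^*),\qquad X=(x-x^*,\,v,\,\tilde\xi).$$
The goal is to obtain (1) on arbitrarily large sets of initial conditions, with $\zeta$ arbitrarily small.

## 4 Finite-time Newton seeking controller design and analysis

### 4.1 Target Newton seeking system

For gains $k,K,K_2>0$ and estimation errors $d=(d_1,d_2)$, let $\dot X=F(X,d)$ denote the system
$$\dot x=k\sigma(v),\qquad\dot v=-K\sigma(Hv+g+d_1),\qquad\dot\xi=-K_2\sigma(\tilde\xi-d_2). \tag{3}$$
The target system is the case $d=0$.

Fix any $0<\lambda<\Lambda$ with $\lambda I\prec H^*\prec\Lambda I$, and let
$$\mathcal P=\{X:\lambda I\preceq H\preceq\Lambda I\}.$$
A suitable choice of $\lambda$ and $\Lambda$ covers any compact set of positive definite initial estimates. Define
$$z=Hv+g,\qquad V=h(x)-h(x^*)+\tfrac12\|z\|^2+\tfrac12\|\tilde\xi\|^2,\qquad W=\sqrt V .$$

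**Lemma 1.** Under Assumption 1, for any $k,K_2>0$ there are constants $K^*>0$, $c>0$ and $N\ge1$ such that, for all $K\ge K^*$ and $X\in\mathcal P\setminus\{0\}$,
$$\|X\|/N\le W(X)\le N\|X\|,\qquad\nabla W(X)^\top F(X,0)\le-2c\,\varphi(W(X)). \tag{4}$$

**Proof.** Let $r=\max\{\|v\|,\|z\|,\|\tilde\xi\|\}$. On $\mathcal P$ we have $\|H\|\le\Lambda$ and $H^*(x-x^*)=z-Hv$. Hence each of $\|X\|$, $W$ and $r$ is at most $N$ times each of the others, for some $N$ depending only on $\lambda$ and $\Lambda$.

Differentiate along (3) with $d=0$. Since $g=z-Hv$,
$$\dot h=k(z-Hv)^\top\sigma(v)\le-k\lambda\psi(\|v\|)+k\|z\|\varphi(\|v\|).$$
Next,
$$\dot z=-KH\sigma(z)+kH^*\sigma(v)+\dot Hv .$$
On $\mathcal P$ we have $\|\dot H\|\le L:=\sqrt2K_2\varphi(\sqrt p\,\Lambda)$. Also $\|v\|\le\varphi(\|v\|)/c_0$ by (2). With $B=k+k\Lambda+L/c_0$, it follows that
$$\dot V\le-k\lambda\psi(\|v\|)-K\lambda\psi(\|z\|)-K_2\psi(\|\tilde\xi\|)+B\|z\|\varphi(\|v\|).$$

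Put $m=2B/(k\lambda)>1$. If $\|v\|\ge m\|z\|$, the last term is at most $\frac12k\lambda\psi(\|v\|)$. Otherwise it is at most $Bm^q\psi(\|z\|)$, by (2). Take $K^*=2Bm^q/\lambda$, which exceeds $k$. For $K\ge K^*$, both cases give
$$\dot V\le-\mu\psi(r)\le-\mu N^{-q-1}\psi(W),\qquad\mu=\min\{k\lambda/2,\,K_2\}.$$
Dividing by $2W$ gives (4) with $c=\mu N^{-q-1}/4$. ∎

### 4.2 Finite-time Newton seeking system

The dither has amplitude $a>0$ and frequencies $\omega_i=n_i\omega$, where $n_1<\dots<n_p$ are fixed positive integers. Put $T=2\pi/\omega$. We make the orthogonality requirement of [11] precise as follows.

**Assumption 2.** The numbers $2n_i$ $(1\le i\le p)$ and $n_j\pm n_i$ $(i<j)$ are all different.

For example, $n_i=4^i$ qualifies. Let $M(t)=(\sin\omega_1t,\dots,\sin\omega_pt)^\top$ and $s(t)=\operatorname{vec}(S(t))$, where
$$S_{ii}=\frac{16}{a^2}\Big(\sin^2\omega_it-\frac12\Big)=-\frac8{a^2}\cos2\omega_it,\qquad S_{ij}=\frac4{a^2}\sin\omega_it\,\sin\omega_jt\quad(i\ne j).$$
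The off-diagonal coefficient is the standard one [6]. It is printed as $8/a$ in [11], and Section 5 covers both values. The demodulated signals $\delta=(\delta_1,\delta_2)$ are
$$\delta_1(x,t)=\frac2a\,h(x+aM(t))M(t),\qquad\delta_2(x,t)=h(x+aM(t))s(t).$$

The controller of [11] is
$$\dot x=k\sigma(v),\qquad\dot v=-K\sigma(Hv+\delta_1),\qquad\dot\xi=-K_2\sigma(\xi-\delta_2). \tag{5}$$
Theorem 2 of [11] claims that there is an $a^*>0$ such that (5) satisfies an estimate (1) for every $a\in(0,a^*]$. Section 5 refutes this claim.

The corrected controller is
$$\dot x=k\sigma(v),\qquad\dot v=-K\sigma(Hv+\bar\delta_1),\qquad\dot\xi=-K_2\sigma(\xi-\bar\delta_2), \tag{6}$$
where
$$\bar\delta(t)=\frac1T\int_{t-T}^t\delta(x(\tau),\tau)\,d\tau .$$
It uses the same measurements as (5). To start it, $x$ is held at $x(0)$ during the probing period $[-T,0]$.

Note that $\dot{\bar\delta}=[\delta(x(t),t)-\delta(x(t-T),t)]/T$. On each successive interval of length $T$, therefore, (6) is an ordinary differential equation for $(X,\bar\delta)$ with a continuous right-hand side. By Peano's theorem, solutions exist and can be continued as long as $X$ stays bounded.

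System (6) is exactly (3) with $d=\bar\delta-(g,\operatorname{vec}(H^*))$.

**Lemma 2.** Under Assumptions 1 and 2, for any $a,k,\rho>0$ there is a constant $C$, independent of $\omega$ and $t$, with the following property. If a solution of (6) satisfies $\|X\|\le\rho$ on $[0,t]$, then $\|d(t)\|\le C/\omega$.

The proof is a direct computation, deferred to the Appendix.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. Let $k,K_2>0$ and $K\ge K^*$. There is a generalized $\mathcal{KL}$ function $\beta$, with bounded settling time, for which the following holds.

For all $a,R,\zeta>0$ there is an $\omega^*$ such that, whenever $\omega\ge\omega^*$, every maximal solution of (6) with $X(0)\in\mathcal P$ and $\|X(0)\|\le R$ exists for all $t\ge0$ and satisfies (1).

**Proof.** With $c$ and $N$ from Lemma 1, define
$$\Theta(r)=\int_0^r\frac{dy}{c\,\varphi(y)},\qquad\beta(r,t)=N\,\Theta^{-1}\big(\max\{\Theta(Nr)-t,\,0\}\big).$$
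Splitting the integral at $y=1$ gives
$$\Theta(r)\le\frac1c\Big(\frac1{c_1\alpha_1}+\frac1{c_2|\alpha_2|}\Big). \tag{7}$$
Thus $\beta$ is a generalized $\mathcal{KL}$ function whose settling time $\Theta(Nr)$ is bounded by (7). Also $\beta(r,t)\le N^2r$.

*Choice of $\omega^*$.* Put $\rho=N^2R+2\zeta$. The set
$$\Sigma=\{X\in\mathcal P:\ \|X\|\le\rho,\ W(X)\ge\zeta/N\}$$
is compact. On it, $\nabla W$ is continuous and $\varphi(W)\ge\varphi(\zeta/N)>0$. By (4) and the continuity of $F$, there is an $\varepsilon>0$ such that
$$\nabla W(X)^\top F(X,d)\le-c\,\varphi(W(X))\qquad\text{for }X\in\Sigma,\ \|d\|\le\varepsilon. \tag{8}$$
Decrease $\varepsilon$ so that every symmetric matrix within $\sqrt2\,\varepsilon$ of $H^*$ lies between $\lambda I$ and $\Lambda I$. Set $\omega^*=C/\varepsilon$, with $C$ from Lemma 2.

Let $\omega\ge\omega^*$, and consider any interval $[0,t]$ on which $\|X\|\le\rho$. By Lemma 2, $\|d\|\le\varepsilon$ throughout this interval.

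*The solution stays in $\mathcal P$.* Write $\bar\delta_2=\operatorname{vec}(\hat H)$. Then $\lambda I\preceq\hat H\preceq\Lambda I$, and $\dot H$ is a nonnegative multiple of $\hat H-H$. For each unit vector $e$, the number $e^\top He$ therefore cannot decrease while below $\lambda$ or increase while above $\Lambda$. So it remains in $[\lambda,\Lambda]$.

*The estimate.* By (8), $\frac{d}{dt}\Theta(W)\le-1$ whenever $W\ge\zeta/N$. Hence, if $W(X(t))>\zeta/N$, then $W>\zeta/N$ on all of $[0,t]$, and
$$\Theta(W(X(t)))\le\Theta(W(X(0)))-t\le\Theta(N\|X(0)\|)-t .$$
Since $\|X\|\le NW$, we obtain in every case
$$\|X(t)\|\le\max\{\beta(\|X(0)\|,t),\,\zeta\}\le\rho-\zeta .$$
The norm $\|X\|$ starts below $\rho$, so it can never reach $\rho$. The solution therefore exists for all $t\ge0$ and satisfies (1). ∎

**Remark 1.** The proof evaluates $h$ only in the ball of radius $\rho+a\sqrt p$ about $x^*$, so Assumption 1 is needed only there. The hypotheses on $K$ and $H(0)$ have counterparts in [11]. Lemma 3 of that paper, on which its theorem rests, takes $K$ large and assumes that the averaged Hessian estimate is positive definite for all time. Here positivity is assumed only at $t=0$, where the designer chooses it. Remark 3 shows that it cannot simply be omitted.

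## 5 Counterexample study

We return to the original controller (5). The first example disproves Theorem 2 of [11], even if $\beta$ and $\zeta$ may depend on $a$.

**Proposition 1.** Let $p=1$ and $h(x)=1+x^2/2$. Fix any admissible $c_1,c_2,\alpha_1,\alpha_2$ and any $k,K,K_2,\omega_1>0$. For all sufficiently small $a$, every maximal solution of (5) that starts at the optimum $(x,v,\xi)=(0,0,1)$ at $t=0$ becomes unbounded no later than $t=\pi/(6\omega_1)$.

**Proof.** Put $\tau=\pi/(12\omega_1)$. Bounded solutions can be continued, so it suffices to show that no solution exists on all of $[0,2\tau]$. Suppose that one does. Since $h\ge1$ and $\sin(\pi/12)>1/4$,
$$\delta_2\le-\frac4{a^2}\ \text{ on }[0,2\tau],\qquad\delta_1>0\ \text{ on }(0,2\tau],\qquad\delta_1\ge\frac1{2a}\ \text{ on }[\tau,2\tau].$$

*The Hessian estimate becomes negative.* Let $\eta=\xi+4/a^2$. Whenever $\eta>0$ we have $\xi-\delta_2\ge\eta$, so $\dot\eta\le-K_2c_2\eta^q$. Thus, if $\eta(t)>0$, then $\eta>0$ on $[0,t]$, and integration gives $\eta(t)^{1-q}\ge(q-1)K_2c_2t$. Hence
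$$\xi(t)\le\big((q-1)K_2c_2\tau\big)^{-1/(q-1)}-\frac4{a^2}\qquad\text{on }[\tau,2\tau].$$
For small $a$, this gives $\xi\le-1$ on $[\tau,2\tau]$.

*The direction $v$ is never positive.* Suppose that $v(t_2)>0$, and let $t_1$ be the last zero of $v$ before $t_2$. Then $\xi v+\delta_1>0$ just after $t_1$. For $t_1>0$ this follows by continuity, and for $t_1=0$ it follows from $\xi(0)=1$. So $\dot v<0$ just after $t_1$, which contradicts $v>0$ on $(t_1,t_2]$.

*Escape.* On $[\tau,2\tau]$, put $w=\frac1{2a}-v\ge\frac1{2a}$. The two preceding steps give $\xi v+\delta_1\ge w$, so $\dot w\ge Kc_2w^q$. Integration yields
$$0<w(2\tau)^{1-q}\le(2a)^{q-1}-(q-1)Kc_2\tau .$$
The right-hand side is negative for small $a$, a contradiction. ∎

One might try to save the claim by choosing $\omega$ after $a$. In the next example, no residual radius works for all small $a$, however $\omega$ and the initial condition are chosen.

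**Proposition 2.** Let $p=2$, $h(x)=1+\|x\|^2/2$ and $\alpha_2=-2$. Fix any $n_1<n_2$, any gains and any admissible $c_1,c_2,\alpha_1$. For each $\zeta>0$ there is an $a_0>0$ such that, for all $a\le a_0$ and all $\omega>0$, no solution of (5) satisfies $\|X(t)\|\le\zeta$ for all large $t$.

**Proof.** Put $C_i(\theta)=-\cos2n_i\theta$. The first component of $a^6\|s(t)\|^2s(t)$ is $f(\omega t)$, where
$$f=8C_1\big[64C_1^2+64C_2^2+4(1+C_1)(1+C_2)\big].$$
Since $n_1<n_2$, the monomials $C_1$, $C_1^3$, $C_1C_2$ and $C_1C_2^2$ have mean zero. The mean of $C_1^2$ is $\frac12$. The mean of $C_1^2C_2$ is $-\frac14$ if $n_2=2n_1$, and zero otherwise. So $f$ has mean at least $8$.

Suppose that $\|X\|\le\zeta$ on a half-line, and let $a\le1$. There $a^2(\delta_2-\xi)=h(x)\,a^2s(t)+O(a)$, and the $c_1$-term of $\sigma(\delta_2-\xi)$ is $O(a^{-2})$. Consequently,
$$\frac{a^6}{K_2c_2}\,\dot\xi_1=b(t)f(\omega t)+O(a),\qquad b(t)=h(x(t))^3\ge1, \tag{9}$$
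uniformly in $t$ and $\omega$. Since $\|\dot x\|\le k\varphi(\zeta)$, the function $b$ has a Lipschitz constant $L_0>0$ independent of $a$ and $\omega$.

Put $T_0=1/(L_0\max|f|)$. Choose $\kappa\in(0,1]$ such that $f\ge1$ on some interval of length $2\pi\kappa$. The half-line then contains an interval $J$ with
$$|J|\ge\kappa T_0,\qquad\int_Jb(t)f(\omega t)\,dt\ge|J| .$$
Indeed, if $T>T_0$, take an interval of length $\kappa T$ on which $f(\omega t)\ge1$. If $T\le T_0$, each full period contributes at least $8T-L_0T^2\max|f|\ge7T$, so take enough consecutive periods.

Now average (9) over $J$. Since $\xi_1$ varies by at most $2\zeta$,
$$1\le\frac{2\zeta a^6}{K_2c_2\kappa T_0}+O(a).$$
This is false for small $a$, uniformly in $\omega$. ∎

With the printed coefficient $8/a$, the middle entry of $a^2s$ is $O(a)$. The same proof then applies for $(n_1,n_2)=(1,2)$, with $-\xi_3$ in place of $\xi_1$ and $f=-512\,C_2(C_1^2+C_2^2)$, whose mean is $128$.

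**Remark 2.** The examples correspond to two gaps in [11]. First, the averaging theorem is applied there with $a$ as the small parameter, although the right-hand side of (5) is unbounded as $a\to0$. Second, the mean of $\sigma(\xi-\delta_2)$ need not vanish when the mean of $\xi-\delta_2$ does. Indeed, (9) with $X$ frozen at $0$ shows that, for small $a$, the optimum is not an equilibrium of the averaged system.

We make no claim about particular tunings of (5), such as the simulation with $a=1$ in [11]. Nor do we decide whether its solutions are merely bounded when $\omega$ is chosen after $a$.

**Remark 3.** With the gains fixed, Theorem 1 does not extend to arbitrary $H(0)$. Take the cost of Proposition 1, any $K\ge k$, and the initial state $(x,v,\xi)=(0,v_0,-4)$ with $v_0>1$.

Suppose that one estimate (1) held for (6) for all large $\omega$. Lemma 2 would then give $\|d\|\le1$ for large $\omega$. Hence $\xi\le-3$ up to the time $t_1=1/(K_2\varphi(6))$. On $[0,t_1]$, as long as $v>\max\{x,1\}$, we have $-(\xi v+x+d_1)>v$, and so $\dot v\ge K\varphi(v)\ge\dot x$. The inequality $v>\max\{x,1\}$ therefore persists, and $\dot v\ge Kc_2v^q$. For large $v_0$ this forces escape before $t_1$, a contradiction.

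## 6 Conclusion

The controller of [11] does not have the stability property claimed for it, because its nonlinearity acts on oscillations that grow as the dither amplitude shrinks. Averaging the demodulated signals first turns the closed loop into a small perturbation of the intended Newton flow. One Lyapunov inequality then gives practical stability in fixed time, from any compact set of initial states with positive definite Hessian estimates.

## Appendix

**Proof of Lemma 2.** Let $\langle\cdot\rangle$ denote the mean over one period with $x$ frozen. By Assumption 1,
$$h(x+aM)=h(x)+a\,g^\top M+\frac{a^2}4\sum_iH^*_{ii}(1-\cos2\omega_it)+a^2\sum_{i<j}H^*_{ij}\sin\omega_it\,\sin\omega_jt .$$
The term $a\,g^\top M$ is odd in $t$, and the other terms are even. Since $M$ is odd,
$$\langle\delta_1\rangle=2\langle MM^\top\rangle g=g.$$
Since $S$ is even, only the even terms contribute to $\langle\delta_2\rangle$. By Assumption 2 and the product-to-sum formula, the functions $1$, $\cos2\omega_it$ and $\sin\omega_it\sin\omega_jt$ $(i<j)$ are mutually orthogonal. Their mean squares are $1$, $\frac12$ and $\frac14$. Hence $\langle\delta_2\rangle=\operatorname{vec}(H^*)$, and
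$$d(t)=\frac1T\int_{t-T}^t\big[\delta(x(\tau),\tau)-\delta(x(t),\tau)\big]\,d\tau .$$
On the ball $\|x-x^*\|\le\rho$, the map $\delta(\cdot,\tau)$ has a Lipschitz constant $\ell$ independent of $\tau$ and $\omega$. Moreover, $\|x(\tau)-x(t)\|\le k\varphi(\rho)T$ for $\tau\in[t-T,t]$. Therefore $\|d(t)\|\le2\pi\ell k\varphi(\rho)/\omega$. ∎

## References

1. Cortés J. Finite-time convergent gradient flows with applications to network consensus. *Automatica* 2006; 42(11): 1993–2000.
2. Romero O, Benosman M. Finite-time convergence in continuous-time optimization. *Proceedings of the 37th International Conference on Machine Learning* 2020.
3. Garg K, Panagou D. Fixed-time stable gradient flows: applications to continuous-time optimization. arXiv:1808.10474.
4. Krstić M, Wang HH. Stability of extremum seeking feedback for general nonlinear dynamic systems. *Automatica* 2000; 36(4): 595–601.
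5. Tan Y, Nešić D, Mareels I. On non-local stability properties of extremum seeking control. *Automatica* 2006; 42(6): 889–903.
6. Ghaffari A, Krstić M, Nešić D. Multivariable Newton-based extremum seeking. *Automatica* 2012; 48(8): 1759–1767.
7. Labar C, Garone E, Kinnaert M, Ebenbauer C. Newton-based extremum seeking: a second-order Lie bracket approximation approach. *Automatica* 2019; 105: 356–367.
8. Gavurin MK. Nonlinear functional equations and continuous analogues of iteration methods. *Izvestiya Vysshikh Uchebnykh Zavedenii. Matematika* 1958; (5): 18–31.
9. Poveda JI, Krstić M. Nonsmooth extremum seeking control with user-prescribed fixed-time convergence. *IEEE Transactions on Automatic Control* 2021; 66(12): 6156–6163.
10. Poveda JI, Krstić M. Fixed-time Newton-like extremum seeking. arXiv:2012.13015, 2020.
11. Guay M, Benosman M. Finite-time Newton seeking control. arXiv:2012.09795, 2020.
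12. Hong Y, Jiang ZP, Feng G. Finite-time input-to-state stability and applications to finite-time control design. *SIAM Journal on Control and Optimization* 2010; 48(7): 4395–4418.
13. Haring M, van de Wouw N, Nešić D. Extremum-seeking control for nonlinear systems with periodic steady-state outputs. *Automatica* 2013; 49(6): 1883–1891.
14. Zhu Y, Fridman E. Extremum seeking via a time-delay approach to averaging. *Automatica* 2022; 135: 109965.
15. Saberi A, Khalil H. Quadratic-type Lyapunov functions for singularly perturbed systems. *IEEE Transactions on Automatic Control* 1984; 29(6): 542–550.
16. Tang M, Krstić M, Poveda JI. On fixed-time stability for a class of singularly perturbed systems using composite Lyapunov functions. arXiv:2408.16905, 2024.
17. Polyakov A. Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Transactions on Automatic Control* 2012; 57(8): 2106–2110.
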